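# Sharp consensus thresholds for the decentralized primal-dual fixed point algorithm with nonconvex local losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-consensus decentralized primal-dual fixed point (MD-PDFP) algorithm of Tang, Liu and Mao minimizes an average of smooth local losses plus a convex regularizer $h(Bx)$. Its guarantees require convexity of the average only, and they use logarithmically many consensus rounds per iteration. We show that the logarithm cannot be removed under these assumptions, and we determine its coefficient. Let $\rho\in(0,1)$ be the contraction rate of plain or Chebyshev gossip on a fixed network, and use $(c+o(1))\log t/\log(1/\rho)$ rounds per consensus call at iteration $t$. If $c>1/4$, the algorithm converges on every problem that has a saddle point; the known guarantee uses $c=2$. If $c<1/4$, there is a six-dimensional problem with a unique solution on which the iterates tend to infinity. For a strongly convex average and $B$ of full row rank, the threshold is $\log\min\{\kappa,\chi\}/(4\log(1/\rho))$ rounds, up to an additive constant depending on the network and the step sizes. Here $\kappa$ and $\chi$ are the condition numbers of the losses and of $BB^\top$. The counterexamples have nonconvex local losses and exist for all admissible constant step sizes. They extend to a general class of decentralized implementations of PDFP, but they are not lower bounds for arbitrary algorithms.

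**Key words.** Decentralized optimization, multi-consensus, gradient tracking, primal-dual splitting, lower bounds

**MSC codes.** 65K10, 90C25, 68W15

## 1. Introduction

In decentralized learning, $n$ nodes hold separate data and fit a common model by exchanging messages with their neighbors. Many such tasks take the form

$$\min_{x\in\mathbb R^p}\ f(x)+h(Bx),\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1.1}$$

Node $i$ knows the smooth loss $f_i$, and all nodes know the convex function $h$ and the matrix $B\in\mathbb R^{q\times p}$. Group, fused and network Lasso penalties are examples.

On one machine, (1.1) can be solved by the primal-dual fixed point (PDFP) iteration [3, 4, 9]. Tang, Liu and Mao [14] decentralized it by combining gradient tracking with several consensus rounds per iteration. As in the multi-consensus method of Ye et al. [16], only $f$ has to be convex. Suppose that $K$ rounds contract disagreement by $\rho^K$. For fixed normalized step sizes, Theorems 3.4 and 3.8 of [14] prescribe, respectively,

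$$K=\frac{\log\max\{\kappa,\chi\}+O(1)}{\log(1/\rho)}\qquad\text{and}\qquad K_t=\frac{2\log t+O(1)}{\log(1/\rho)}. \tag{1.2}$$

The first choice gives a linear rate when $f$ is strongly convex and $B$ has full row rank. The second is for the general case. The experiments in [14] succeed with a fixed $K$, often $K=1$, even without strong convexity or full rank. This raises the question of whether the logarithms in (1.2) are artifacts of the analysis.

Growing numbers of rounds are a standard sufficient condition in decentralized optimization [2, 5, 8]. For convex local losses and $B=I$, single-round methods are available [12]. The negative results we know concern other obstructions:

- Scaman et al. [11] bound the total communication in terms of the condition number and the spectral gap.
- Yarmoshik and Klimenko [15] obtain a further logarithm of the ratio between local and global smoothness, using large expanders.
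- Alghunaim et al. [1] show that node-specific regularizers can prevent linear convergence.
- Hong et al. [7] obtain divergence from local losses that cancel in the average, but their local gradients violate the Lipschitz condition.

None of these decides whether $K_t$ must grow under the hypotheses of [14].

We prove that it must. For MD-PDFP in the form (2.2), with plain or Chebyshev gossip on a fixed network, the sharp versions of (1.2) are

$$K=\frac{\log\min\{\kappa,\chi\}+O(1)}{4\log(1/\rho)}\qquad\text{and}\qquad K_t=\frac{(1+o(1))\log t}{4\log(1/\rho)}. \tag{1.3}$$

Above these thresholds the algorithm converges whenever a saddle point exists, and in the strongly convex, full-rank case it keeps the linear rate of [14]. Below them its iterates can tend to infinity. We also show that, over a finite horizon, no rearrangement of the gossip steps improves the leading constant obtained with Chebyshev gossip and two consensus calls per iteration.

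Three earlier ideas enter the proofs. Han and He [6] showed that square-summable relative errors are tolerated by the proximal point method. Solodov and Svaiter [13] showed, using a rotation, that a constant relative error is not. We also choose the losses along the trajectory, in the manner of a resisting oracle [10]. Our lower bounds add two constructions. The first turns any residual disagreement into a prescribed gradient error while leaving the average loss unchanged. The second is a single finite-dimensional regularizer that supports arbitrarily slow rotations.

Section 2 describes the algorithms, Section 3 states the results, and Section 4 concludes. The proofs are in Appendices A–C.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $|v|_D^2=\langle v,Dv\rangle$, and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. For a matrix $Z$ with one row per node, $\operatorname{dev}(Z)=n^{-1/2}\|\Pi Z\|_F$.

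## 2. The algorithm and its implementations

PDFP has a primal step $\gamma\in(0,2/L)$, where $L$ bounds the Lipschitz constants of the $\nabla f_i$, and a dual step $\tau\in(0,1/\|B\|^2]$. Replace $f_i$, $B$, $h$ by $\gamma f_i$, $\sqrt\tau B$, $\gamma h(\cdot/\sqrt\tau)$ and rescale the dual variable. Both steps then equal one, and the choice of step sizes is recorded by

$$L\in(0,2),\qquad b=\|B\|\in(0,1].$$

We fix these two numbers arbitrarily. Unless stated otherwise, unspecified positive constants $c,C$ depend only on them.

With $H=h^*$ and $D=I-BB^\top\succeq0$, PDFP reads

$$v_{t+1}=\operatorname{prox}_H\big(Dv_t+B(x_t-g_t)\big),\qquad x_{t+1}=x_t-g_t-B^\top v_{t+1}, \tag{2.1}$$

where $g_t=\nabla f(x_t)$.

### 2.1. MD-PDFP

Stack the local variables $x_i(t),v_i(t),g_i(t)$ as the rows of $X_t,V_t,G_t$, and let $\nabla F(X)$ have rows $\nabla f_i(x_i)$. Let $A_t$ be the matrix applied by $K_t$ consensus rounds. Starting from $G_0=\nabla F(X_0)$, the algorithm is

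$$\begin{aligned}
V_t'&=\operatorname{prox}_H\big(V_tD+(X_t-G_t)B^\top\big)\quad\text{(row by row)},\\
V_{t+1}&=A_tV_t',\\
X_{t+1}&=A_t(X_t-G_t-V_{t+1}B),\\
G_{t+1}&=A_t\big(G_t+\nabla F(X_{t+1})-\nabla F(X_t)\big).
\end{aligned} \tag{2.2}$$

The copy of [14] that we worked from omits the listing of its Algorithm 2.1, so (2.2) is our reading of the description given there. Our upper bounds are proved for (2.2). They also hold for its *two-call form*, which uses $V_t'$ in place of $V_{t+1}$ in the third line, so that $V$ and $X$ can be averaged simultaneously. Our lower bounds apply to any placement of the consensus calls, through the notion of leakage in Section 2.2.

Let $W$ be a positive semidefinite doubly stochastic matrix with second eigenvalue $\lambda\in(0,1)$. *Plain gossip* uses $A_t=W^{K_t}$ and has rate $\rho=\lambda$. *Chebyshev gossip* uses

$$A_t=\frac{\mathsf T_{K_t}(2W/\lambda-I)}{\mathsf T_{K_t}(2/\lambda-1)}\qquad\text{and has rate}\qquad\rho=\rho_*:=\frac{1-\sqrt{1-\lambda}}{1+\sqrt{1-\lambda}},$$

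where $\mathsf T_K$ is the Chebyshev polynomial of degree $K$. In both cases

$$\rho^{K_t}\le\|A_t\Pi\|\le\min\{1,2\rho^{K_t}\}, \tag{2.3}$$

and the norm is attained at the second eigenvector of $W$.

### 2.2. General implementations

Consider problems in which $x=(\xi,z)\in\mathbb R^{p-1}\times\mathbb R$ and $Bx$ does not depend on $z$. Let $z(t)\in\mathbb R^n$ list the last coordinates of the points $x_i(t)$, and let $u(t)\in\mathbb R^n$ list the derivatives $\partial_zf_i(x_i(t))$.

**Definition 2.1.** An *implementation of PDFP* is a deterministic method that accesses the losses only through the gradients $\nabla f_i(x_i(t))$. On the problems just described, when all nodes start from the same pair $(x_0,v_0)$, it must satisfy two conditions.

1. If at each time $s\le t$ all nodes receive the same $\xi$-gradient $g_s$, then every $\xi_i(t+1)$ is the iterate of (2.1) driven by $g_0,\dots,g_t$.
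2. We have $z(t+1)=w_t-M_tu(t)$, where the matrix $M_t$ is fixed in advance and $w_t$ does not depend on $u(t)$.

The *leakage* at time $t$ is $\varepsilon_t=\|\Pi M_t\Pi\|$. A *gossip implementation with $R_t$ rounds* has $M_t=P_t(W)$ for a polynomial $P_t$ of degree at most $R_t$ with $P_t(1)=1$.

Leakage measures how much of a new disagreement between gradients survives until the next gradient evaluation. The dependence on older gradients is unrestricted, so any form of tracking or memory is allowed. Both forms of (2.2) are implementations, with $M_0=A_0$ and $M_t=A_tA_{t-1}$. For plain or Chebyshev gossip, therefore,

$$\varepsilon_t\ge\rho^{K_t+K_{t-1}}\qquad(K_{-1}=0). \tag{2.4}$$

## 3. Convergence analysis and lower bounds

The upper bounds use the following assumptions. Every counterexample satisfies the first two.

**Assumption 3.1.** Each $\nabla f_i$ is $L$-Lipschitz, the average $f$ is convex, and $h$ is proper, closed and convex.

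**Assumption 3.2.** There is a saddle point $(x^*,v^*)$, that is, $\nabla f(x^*)+B^\top v^*=0$ and $Bx^*\in\partial H(v^*)$.

The saddle points are the fixed points of (2.1), so this assumption is necessary for convergence of the primal-dual pair. For finite-valued $h$, it is equivalent to solvability of (1.1).

**Assumption 3.3.** Each $A_t$ is symmetric, $A_t\mathbf 1=\mathbf 1$, and $\delta_t:=\|A_t\Pi\|\le1$.

Let $x_t,v_t$ be the averages of the rows of $X_t,V_t$, and put

$$S_t=\operatorname{dev}(X_t)+\operatorname{dev}(V_t)+\operatorname{dev}(G_t),\qquad \mathcal E_t=|x_t-x^*|+|v_t-v^*|+S_t.$$

We say that the algorithm *converges* if $\mathcal E_t\to0$ for some saddle point.

We begin with a $\mu$-strongly convex average. Write $\sigma^2=\lambda_{\min}(BB^\top)$, $\kappa=L/\mu$ and $\chi=b^2/\sigma^2\in[1,\infty]$.

**Theorem 3.4.** *There are constants $c_1,c_2>0$ with the following properties.*

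*(a) Let Assumptions 3.1–3.3 hold and let $f$ be $\mu$-strongly convex. If $\delta_t^4\le c_1/\min\{\kappa,\chi\}$ for all $t$, then MD-PDFP converges. If also $\chi<\infty$, then*

$$\mathcal E_t=O\Big(\big(1-c_1/\max\{\kappa,\chi\}\big)^t\Big),$$

*with a prefactor depending on the instance and the starting point.*

*(b) Consider an implementation on $n\ge2$ nodes with $\varepsilon_t\ge\varepsilon$ for $t<T$, where $0<\varepsilon\le1$ and $T\le\infty$. Put $\omega=c_2n^{-4}\varepsilon$, and let $\mu,\sigma>0$ satisfy $\max\{\mu,\sigma^2\}\le\omega^2$. There is a problem in $\mathbb R^5$, with $C^\infty$ local losses satisfying Assumption 3.1, such that:*

- *$f(x)=\mu|x|^2/2$ and $h$ is the indicator of $\{0\}$;*
- *$B$ has full row rank and extreme singular values $\sigma$ and $b$;*
- *from a common starting point within distance $2$ of the saddle point $(0,0)$, at which $\operatorname{dev}(\nabla F)\le1$, every node satisfies*

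$$|x_i(t)|^2\ge(1+\omega^2)^t\qquad\text{for all finite }t\le T.$$

**Remark 3.5.** Take plain or Chebyshev gossip with a fixed $K$, and let $\kappa,\chi<\infty$. By (2.3) and (2.4), MD-PDFP converges linearly on every problem with these condition numbers if

$$4K\log(1/\rho)\ge\log\min\{\kappa,\chi\}+C.$$

It diverges exponentially on one of them if

$$4K\log(1/\rho)\le\log\min\{\kappa,\chi\}-8\log n-C.$$

This is the first threshold in (1.3). The larger condition number appears in the rate, while the smaller one determines how accurate the consensus must be.

We now drop strong convexity.

**Theorem 3.6.** *(a) Under Assumptions 3.1–3.3, MD-PDFP satisfies*

$$\mathcal E_t\le C\,\mathcal E_0\exp\Big(C\sum_{s<t}\delta_s^4\Big)$$

*for every saddle point. It converges if $\sum_t\delta_t^4<\infty$.*

*(b) Consider an implementation on $n\ge2$ nodes with $\varepsilon_t\ge c_0(t+1)^{-\alpha}$ for all $t$, where $c_0>0$ and $0<\alpha<1/2$. Let $0<\theta<1-2\alpha$. There is a problem in $\mathbb R^6$ satisfying Assumptions 3.1 and 3.2, with $C^\infty$ local losses, a finite-valued $h$ and the unique solution $0$. From a suitable common starting point, every node satisfies*

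$$|x_i(t)|\ge\exp(t^\theta)\qquad\text{for all large }t.$$

Part (b) concerns one fixed problem, which does not depend on a time horizon.

**Corollary 3.7.** *Fix a network with plain or Chebyshev gossip of rate $\rho$, and let $K_t=(c+o(1))\log t/\log(1/\rho)$ with $c\ge0$.*

- *If $c>1/4$, MD-PDFP converges on every problem satisfying Assumptions 3.1 and 3.2.*
- *If $c<1/4$, then $\mathcal E_t\le\exp(t^{1-4c+o(1)})$ on every such problem. For each $0<\theta<1-4c$, there is such a problem and a starting point with $|x_i(t)-x^*|\ge\exp(t^\theta)$ for all $i$ and all large $t$.*

*In particular, no fixed number of rounds suffices.*

*Proof.* By (2.3) and (2.4), $\delta_t^4=t^{-4c+o(1)}$ and $\varepsilon_t\ge t^{-2c+o(1)}$, and every $\varepsilon_t$ is positive. Apply Theorem 3.6, taking $2c<\alpha<(1-\theta)/2$ in part (b). ∎

The fourth power has a simple origin. Two consensus calls separate a gradient from the next query point, so the relative gradient error is of order $\delta^2$. A mode of PDFP that rotates with frequency $\omega$ loses a fraction of order $\omega^2$ of its energy per step. The error can supply a fraction of order $\delta^2\omega$. The net gain is largest when $\omega$ is of order $\delta^2$, and it is then of order $\delta^4$.

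One might hope to do better by reorganizing the gossip. The next result rules this out over finite horizons, even if the method knows $W$ and the horizon.

**Corollary 3.8.** *Fix $\lambda\in(0,1)$ and an integer $R\ge2$. There is a matrix $W$ on $4R$ nodes, with second eigenvalue $\lambda$, that has the following property. Every gossip implementation with at most $R$ rounds in each of its first $T$ iterations has an instance as in Theorem 3.4(b) on which*

$$|x_i(T)-x^*|\ge\exp\big(cR^{-8}\rho_*^{2R}T\big).$$

*Conversely, on every network with second eigenvalue $\lambda$, the two-call form of MD-PDFP with $\lfloor R/2\rfloor$ Chebyshev rounds per call satisfies $\mathcal E_T\le C\mathcal E_0\exp(C\rho_*^{2R-2}T)$ under Assumptions 3.1 and 3.2.*

*Proof.* Let $W_0$ be the lazy simple random walk on a cycle of length $2R$, and put

$$W=\lambda(W_0\oplus W_0)+(1-\lambda)\mathbf 1\mathbf 1^\top/(4R).$$

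The eigenvalues of $W$ on $\mathbf 1^\perp$ are $\lambda_k=\lambda(1+\cos(\pi k/R))/2$ for $0\le k\le R$. If $\deg P\le R$ and $P(1)=1$, then

$$\max_k|P(\lambda_k)|\ge1/\mathsf T_R(2/\lambda-1)\ge\rho_*^R.$$

Otherwise $\mathsf T_R(2x/\lambda-1)/\mathsf T_R(2/\lambda-1)-P(x)$ would alternate in sign at the $R+1$ points $\lambda_k$ and vanish at $1$, which gives too many roots. Apply Theorem 3.4(b) with $\varepsilon=\rho_*^R$. The converse follows from Theorem 3.6(a) and (2.3). ∎

Thus $(1/2+o(1))\log T/\log(1/\rho_*)$ rounds per iteration are necessary and sufficient for a gossip implementation to keep the error within a constant multiple of its initial size for $T$ iterations, uniformly over these networks.

## 4. Conclusion

When only the average loss is convex, the consensus requirements (1.2) can be reduced to (1.3) and no further. Smaller constant step sizes do not change the leading terms.

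The lower bounds concern methods that reproduce PDFP when the nodes agree. They do not cover methods with an outer regularization loop, or problems in which every local loss is convex. We have not settled the borderline schedule $K_t=\log t/(4\log(1/\rho))+O(1)$.

## Appendix A. Proofs of the upper bounds

Auxiliary notation is local to each appendix. Here $\Delta x_t=x_{t+1}-x_t$ and $\Delta v_t=v_{t+1}-v_t$.

### A.1. The averaged iteration

Put $m_t=9S_t+2|\Delta x_t|$, with the conventions $m_{-1}=m_{-2}=S_0$ and $\delta_{-1}=\delta_{-2}=1$.

**Lemma A.1.** *For both forms of (2.2) and all $t\ge0$, there is a vector $e_t$ such that*

$$\Delta x_t=-\nabla f(x_t)-e_t-B^\top v_{t+1}, \tag{A.1}$$

$$H(w)\ge H(v_{t+1})+\langle Bx_{t+1}-D\Delta v_t,\ w-v_{t+1}\rangle-S_t^2/4\quad\text{for all }w, \tag{A.2}$$

$$S_t\le\delta_{t-1}m_{t-1},\qquad|e_t|\le2S_t,\qquad|e_t|\le4\delta_{t-1}\delta_{t-2}m_{t-2}. \tag{A.3}$$

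*Proof.* Consensus preserves averages, so the average row of $G_t$ is $n^{-1}\sum_i\nabla f_i(x_i(t))$. This gives (A.1) with $|e_t|\le2\operatorname{dev}(X_t)$.

Let $y_i$ be the argument of the proximity operator at node $i$, and let $v_i'$ be its value. The $y_i$ have deviation at most $S_t$, and

$$H(w)\ge H(v_i')+\langle y_i-v_i',\,w-v_i'\rangle.$$

Average over $i$ and apply Jensen's inequality. The mean of $y_i-v_i'$ is $Bx_{t+1}-D\Delta v_t$. The covariance of $y_i-v_i'$ and $v_i'$ is at most $S_t^2/4$, because $\langle y-v,v\rangle\le|y|^2/4$. This proves (A.2).

The proximity operator is nonexpansive, so $\operatorname{dev}(V_t')\le S_t$. Hence

$$\operatorname{dev}(V_{t+1})\le\delta_tS_t,\qquad\operatorname{dev}(X_{t+1})\le2\delta_tS_t.$$

The gradient increment has deviation at most $2(|\Delta x_t|+\operatorname{dev}(X_t)+\operatorname{dev}(X_{t+1}))$. Thus $\operatorname{dev}(G_{t+1})\le\delta_t(6S_t+2|\Delta x_t|)$. These bounds give (A.3). ∎

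Fix a saddle point and write $\hat x_t=x_t-x^*$, $\hat v_t=v_t-v^*$ and $\hat g_t=\nabla f(x_t)-\nabla f(x^*)$. Define

$$N_t=|\hat x_t|^2+|\hat v_t|_D^2,\qquad Q_t=(2-L)\langle\hat g_t,\hat x_t\rangle+|B^\top\hat v_{t+1}|^2+|\Delta v_t|_D^2.$$

**Lemma A.2.** *There is $a=a(L)>0$ such that $\Phi_t=N_t+2am_{t-1}^2+am_{t-2}^2$ satisfies*

$$\Phi_{t+1}\le\Phi_t-\tfrac12Q_t-\tfrac a2(m_{t-1}^2+m_{t-2}^2)+C(\delta_{t-1}^4+\delta_{t-2}^4)\big(|\hat x_t|^2+m_{t-1}^2\big). \tag{A.4}$$

*Proof.* Add (A.2) at $w=v^*$ to the subgradient inequality for $Bx^*\in\partial H(v^*)$. This gives

$$2\langle B\hat x_{t+1},\hat v_{t+1}\rangle\ge|\hat v_{t+1}|_D^2-|\hat v_t|_D^2+|\Delta v_t|_D^2-S_t^2/2. \tag{A.5}$$

By (A.1), $\hat x_{t+1}+B^\top\hat v_{t+1}=\hat x_t-\hat g_t-e_t$. Cocoercivity, $|\hat g_t|^2\le L\langle\hat g_t,\hat x_t\rangle$, gives

$$|\hat x_t-\hat g_t|^2\le|\hat x_t|^2-(2-L)\langle\hat g_t,\hat x_t\rangle.$$

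Squaring the identity and using (A.5) and (A.3), we obtain

$$N_{t+1}\le N_t-Q_t+\tfrac92S_t^2+2|e_t||\hat x_t|.$$

Since $\Delta x_t=-\hat g_t-e_t-B^\top\hat v_{t+1}$, we can choose $a$ with $8am_t^2\le Q_t+S_t^2$. Then

$$N_{t+1}\le N_t-\tfrac12Q_t-4am_t^2+5S_t^2+2|e_t||\hat x_t|.$$

Finally, (A.3) and Young's inequality give

$$5S_t^2\le\big(\tfrac a2+C\delta_{t-1}^4\big)m_{t-1}^2,\qquad2|e_t||\hat x_t|\le\tfrac a2m_{t-2}^2+C\delta_{t-1}^2\delta_{t-2}^2|\hat x_t|^2.$$

Substituting these bounds proves (A.4). ∎

### A.2. Proof of Theorem 3.6(a)

By (A.4),

$$\Phi_{t+1}+\tfrac12Q_t\le\big(1+C\delta_{t-1}^4+C\delta_{t-2}^4\big)\Phi_t.$$

Also $\Phi_0\le C\mathcal E_0^2$ and $\mathcal E_{t+1}^2\le C(\Phi_{t+1}+Q_t)$. The bound on $\mathcal E_t$ follows.

Suppose $\sum_t\delta_t^4<\infty$. Then $\Phi_t$ is bounded, so the last term in (A.4) is summable. Consequently $\Phi_t$ converges and $Q_t,m_t\to0$, for every choice of saddle point.

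The sequence $(x_t,v_t)$ is bounded. By (A.1), (A.2) and lower semicontinuity of $H$, each of its cluster points is a saddle point. Take one of them as $(x^*,v^*)$. Then $\Phi_t\to0$, and hence $\mathcal E_t\to0$. ∎

### A.3. Proof of Theorem 3.4(a)

The hypothesis says that $\delta_t^4$ is at most a small multiple of $\max\{\mu,\sigma^2\}$.

**Case $\mu\ge\sigma^2$.** We have

$$Q_t\ge(2-L)\mu|\hat x_t|^2+\tfrac12\sigma^2|\hat v_t|_D^2.$$

For $t\ge2$ and small $c_1$, the last term in (A.4) can therefore be absorbed, giving

$$\Phi_{t+1}\le\Phi_t-\tfrac14Q_t-\tfrac a4(m_{t-1}^2+m_{t-2}^2).$$

Convergence follows as in Section A.2. Moreover $\Phi_{t+1}\le(1-c\sigma^2)\Phi_t$, which is the claimed rate.

**Case $\mu<\sigma^2$.** Let $\nu>0$ be a small constant, chosen at the end; the constants $c,C$ below do not depend on it. Taking $c_1$ small, we may assume $\delta_t\le\nu\sqrt\sigma$. Put

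$$\vartheta=1+\nu^2\mu,\qquad u_t=m_t^2+|\Delta v_t|_D^2,\qquad U_T=\sum_{t=0}^T\vartheta^tu_t.$$

We show that $U_T$ is bounded. All sums run over those $t\le T$ for which their terms are defined, and $O(1)$ means bounded independently of $T$. By (A.3),

$$\sum\vartheta^tS_t^2\le C\nu^2\sigma U_T+O(1),\qquad\sum\vartheta^t|e_t|^2\le C\nu^4\sigma^2U_T+O(1). \tag{A.6}$$

*Step 1: the dual increments are small.* Let $1\le k\le k_0:=\lceil\sigma^{-1/2}\rceil$, so that $\vartheta^{k+2}\le2$ for small $\nu$. We compare the trajectory with its shift by $k$ steps. For $t\ge k$, set

$$p_t=x_t-x_{t-k},\quad q_t=v_t-v_{t-k},\quad d_t=\nabla f(x_t)-\nabla f(x_{t-k}),\quad E_t=\sum_{s=t-k}^{t-1}e_s.$$

By (A.1),

$$(p_{t+1}+E_{t+1})+B^\top q_{t+1}=(p_t+E_t)-d_t. \tag{A.7}$$

Adding (A.2) at times $t$ and $t-k$ gives

$$2\langle Bp_{t+1},q_{t+1}\rangle\ge|q_{t+1}|_D^2-|q_t|_D^2+|q_{t+1}-q_t|_D^2-\tfrac12(S_t^2+S_{t-k}^2).$$

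By cocoercivity, the squared norm of the right side of (A.7) is at most

$$|p_t+E_t|^2-(2/L-1)|d_t|^2+2|d_t||E_t|\le|p_t+E_t|^2+C|E_t|^2.$$

Square (A.7) and write $\Psi_t=|p_t+E_t|^2+|q_t|_D^2$. We obtain

$$\tfrac12|B^\top q_{t+1}|^2+|q_{t+1}-q_t|_D^2\le\Psi_t-\Psi_{t+1}+C\big(|E_t|^2+|E_{t+1}|^2+S_t^2+S_{t-k}^2\big).$$

By Cauchy–Schwarz, $\sum\vartheta^t\Psi_t\le Ck^2U_T+O(1)$, and the weighted sums of $|E_t|^2$ and $|E_{t+1}|^2$ are at most $Ck^2\nu^4\sigma^2U_T+O(1)$. Multiply the last display by $\vartheta^t$ and sum. Since $\vartheta-1\le\nu^2\sigma^2$ and $k^2\le4/\sigma$, this gives

$$\sum\vartheta^t\Big(\sigma^2|v_{t+1}-v_{t+1-k}|^2+|\Delta v_t-\Delta v_{t-k}|_D^2\Big)\le C\nu^2\sigma U_T+O(1). \tag{A.8}$$

Now write

$$\Delta v_t=\frac{v_{t+1}-v_{t+1-k_0}}{k_0}+\frac1{k_0}\sum_{j=0}^{k_0-1}(\Delta v_t-\Delta v_{t-j}).$$

Bound the first term by (A.8) with $k=k_0$. Each summand of the second term is a sum of at most $k_0$ second differences, to which (A.8) applies with $k=1$. Since $1\le\sigma k_0^2\le4$, we conclude that

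$$\sum\vartheta^t|\Delta v_t|_D^2\le C\nu^2U_T+O(1). \tag{A.9}$$

*Step 2: the Lagrangian decreases.* Let $\mathcal L(x,v)=f(x)+\langle Bx,v\rangle-H(v)$ and $\ell_t=\mathcal L(x_t,v_t)-\mathcal L(x^*,v^*)$, which is finite for $t\ge1$. Change $v$ first, using (A.2) at time $t-1$. Then change $x$, using smoothness and (A.1). This gives

$$\ell_{t+1}\le\ell_t-(1-\tfrac L2)|\Delta x_t|^2+|e_t||\Delta x_t|+\langle D\Delta v_{t-1},\Delta v_t\rangle+S_{t-1}^2/4. \tag{A.10}$$

By (A.1), $|\nabla f(x_{t+1})+B^\top v_{t+1}|\le Cm_t$. Strong convexity and $\min_x\mathcal L(x,v_{t+1})\le\mathcal L(x^*,v^*)$ then give $\ell_{t+1}\le Cu_t/\mu$.

For a lower bound, let $\Lambda_t=\mathcal L(x_t,v^*)-\mathcal L(x^*,v^*)$. This is a Bregman distance of $f$, so $\Lambda_t\ge\max\{|\hat g_t|^2/(2L),\ \mu|\hat x_t|^2/2\}$. From (A.2) at $w=v^*$ and the rank condition,

$$\ell_{t+1}\ge\Lambda_{t+1}-|\Delta v_t|_D|\hat v_{t+1}|-S_t^2/4,\qquad\sigma|\hat v_{t+1}|\le Cm_t+|\hat g_{t+1}|.$$

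Combining these estimates by Young's inequality,

$$\tfrac12\Lambda_{t+1}-C\sigma^{-2}u_t\le\ell_{t+1}\le C\mu^{-1}u_t. \tag{A.11}$$

*Step 3: conclusion.* Multiply (A.10) by $\vartheta^t$ and sum. Use (A.6), (A.9), (A.11) and $m_t^2\le C(S_t^2+|\Delta x_t|^2)$ to obtain

$$U_T\le C\nu^2U_T+C\sigma^{-2}(U_T-U_{T-1})+O(1).$$

Take $C\nu^2\le1/2$. If $U_T$ were unbounded, we would eventually have $U_T\ge(1+c\sigma^2)U_{T-1}$. But Theorem 3.6(a) gives $U_T=O(Te^{C\nu^2\sigma^2T})$, a contradiction when $\nu$ is small enough.

Hence $u_t=O(\vartheta^{-t})$. By (A.11) and the bound on $\hat v_{t+1}$, we get $\mathcal E_t^2=O(\vartheta^{-t})$. ∎

## Appendix B. Steering the iterates

The first lemma shows that nodes which disagree in one coordinate can all be given the same false gradient in the other coordinates.

**Lemma B.1.** *There is an absolute constant $c_3>0$ with the following property. Let $\xi^\circ\in\mathbb R^{p-1}$, $r>0$, $z_1,\dots,z_n\in\mathbb R$ and $d=\max_iz_i-\min_iz_i$. Let $a\in\mathbb R^n$ and $e\in\mathbb R^{p-1}$ satisfy*

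$$\sum_ia_i=0,\qquad|a|\le c_3Lr/n,\qquad|e|\le c_3L\min\{r,d\}/n^2.$$

*Then there are $C^\infty$ functions $\psi_i(\xi,z)$, vanishing for $|\xi-\xi^\circ|\ge r/2$, such that*

$$\sum_i\psi_i\equiv0,\qquad\|\nabla^2\psi_i\|\le L/2,\qquad\nabla\psi_i(\xi^\circ,z_i)=(e,a_i).$$

*Proof.* Constants in this proof are absolute. Fix a smooth function $\varphi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$.

Mollify the indicator of $\bigcup_i[z_i-r,z_i+r]$ at scale $r$ and integrate. This gives a smooth function $\phi$ with

$$\phi'(z_i)=1,\qquad|\phi|\le Cnr,\qquad|\phi'|\le1,\qquad|\phi''|\le C/r.$$

Suppose $d>0$. The largest gap between consecutive points $z_i$ has length at least $d/n$. By the intermediate value theorem, it contains a point $z^\circ$ with $\sum_i(z_i-z^\circ)^{-1}=0$. This equation forces the distances from $z^\circ$ to the two ends of the gap to be within a factor $n-1$ of each other. Hence $|z_i-z^\circ|\ge d/n^2$ for all $i$. With $m=\max\{r,d\}$, put

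$$\beta_i(z)=\frac{z-z^\circ}{z_i-z^\circ}\ \varphi\Big(\frac{|z-z^\circ|}{4m}\Big).$$

Then $\sum_i\beta_i\equiv0$, $\beta_i(z_i)=1$, and $|\beta_i^{(k)}|\le Cn^2m^{1-k}/d$ for $k=0,1,2$. If $d=0$, then $e=0$ and we take $\beta_i=0$. Define

$$\psi_i(\xi,z)=\varphi\big(|\xi-\xi^\circ|/r\big)\Big(a_i\phi(z)+\beta_i(z)\langle e,\xi-\xi^\circ\rangle\Big).$$

The support, the sum and the gradients are as required. The two terms have Hessians bounded by $Cn|a|/r$ and $Cn^2|e|/\min\{r,d\}$, respectively, so a small $c_3$ completes the proof. ∎

**Lemma B.2.** *Fix an implementation on $n\ge2$ nodes and a problem of the form considered in Section 2.2. Suppose $f(\xi,z)=(\mu|\xi|^2+\mu'z^2)/2$ with $0\le\mu,\mu'\le L/2$. Let $(\xi_t,v_t)$ satisfy (2.1) with $g_t=\mu\xi_t+e_t$, where $e_0=0$. Suppose that the balls with centers $\xi_t$ and radii $r_t>0$ are disjoint, that $|\xi_t|-r_t\to\infty$, and that*

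$$|e_{t+1}|\le c_4n^{-4}\min\{r_{t+1},\ \varepsilon_tr_t\}\qquad(t<T), \tag{B.1}$$

*where $c_4=c_4(L)>0$ is sufficiently small. Then there are $C^\infty$ losses $f_i$, with $L$-Lipschitz gradients and average $f$, such that the implementation started at $((\xi_0,0),v_0)$ has $\xi_i(t)=\xi_t$ for all $i$ and all finite $t\le T$. The initial gradients have deviation at most $r_0$.*

*Proof.* We choose functions $\psi_{i,t}$ by induction on $t$. Suppose the nodes are at $(\xi_t,z_i(t))$, and that the spread $d_t$ of the $z_i(t)$ satisfies

$$|e_t|\le c_3L\min\{r_t,d_t\}/n^2.$$

This holds at $t=0$.

Choose $a\perp\mathbf 1$ with $|a|=c_3Lr_t/n$ and $|\Pi M_ta|=\varepsilon_t|a|$. For either sign, Lemma B.1 provides functions $\psi_{i,t}$, centered at $\xi_t$ with radius $r_t$, such that

$$\nabla(f+\psi_{i,t})(\xi_t,z_i(t))=(g_t,\ \mu'z_i(t)\pm a_i).$$

By condition 1 of Definition 2.1, all nodes then move to $\xi_{t+1}$. By condition 2, the two signs give values of $z(t+1)$ that differ by $2M_ta$. We choose a sign for which $|\Pi z(t+1)|\ge\varepsilon_t|a|$. Then $d_{t+1}\ge c_3Ln^{-3/2}\varepsilon_tr_t$, and (B.1) continues the induction.

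Put $f_i=f+\sum_t\psi_{i,t}$. The supports are disjoint and locally finite, so $f_i$ is smooth and $\|\nabla^2f_i\|\le L$. The average of the $f_i$ is $f$. The points queried at time $t$ lie outside the supports chosen at all other times, so these fixed losses return exactly the gradients used in the induction. The initial deviation is at most $|a|\le r_0$. ∎

We identify $\mathbb R^2$ with $\mathbb C$. The separation required by Lemma B.2 will come from spirals.

**Lemma B.3.** *Let $0<\omega\le1/2$ and $s_{t+1}=(1+k_t+\mathrm i\omega)s_t$, where $0\le k_t\le1$. Then $|s_t-s_{t'}|\ge\omega|s_t|/5$ whenever $t>t'$.*

*Proof.* If $(t-t')\omega\le1$, the angle between the two points lies in $[\arctan(\omega/2),1]$, and its sine is at least $\omega/3$. Otherwise $|s_t|\ge(1+\omega^2)^{1/(2\omega)}|s_{t'}|\ge e^{\omega/4}|s_{t'}|$, and $1-e^{-\omega/4}\ge\omega/5$. ∎

**Proof of Theorem 3.4(b).** Take $c_2$ small enough that $\omega\le\min\{b,1/200\}$ and $\omega^2\le L/2$. Let $\xi\in\mathbb R^4$ and $Bx=\operatorname{diag}(\omega,\omega,b,\sigma)\xi$. Since $h$ is the indicator of $\{0\}$, we have $H=0$.

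The last two coordinates of $\xi$ and $v$ stay at zero, and we regard the first two as a complex number. Put $\eta=2\omega^2/(1-\omega^2)$. With the false gradient $g_t=-\eta\xi_t$, iteration (2.1) becomes

$$v_{t+1}=(1-\omega^2)v_t+\omega(1+\eta)\xi_t,\qquad\xi_{t+1}=(1+\omega^2)\xi_t-\omega(1-\omega^2)v_t.$$

Direct substitution shows that it has the solution

$$\xi_t=(1+\mathrm i\omega)^t,\qquad v_t=\frac{\omega-\mathrm i}{1-\omega^2}\,\xi_t.$$

The corresponding error is $e_t=-(\eta+\mu)\xi_t$, so $|e_t|\le4\omega^2|\xi_t|$.

To arrange $e_0=0$, replace $\xi_0=1$ by $(1+\eta)/(1-\mu)$ and use $g_0=\mu\xi_0$. This leaves $\xi_0-g_0$ and all later iterates unchanged, and it increases $\xi_0$ by at most $6\omega^2$.

By Lemma B.3, the balls of radii $r_t=\omega(1+\omega^2)^{t/2}/20$ are disjoint. Condition (B.1) holds because $\omega=c_2n^{-4}\varepsilon$ with $c_2$ small. Lemma B.2, with $\mu'=\mu$, now proves the claim. ∎

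## Appendix C. Proof of Theorem 3.6(b)

A spiral of fixed frequency cannot be sustained once the leakage tends to zero. We therefore use two planes that take turns. The spiral in one plane provides the separation needed to start a slower spiral in the other, and the regularizer selects the frequency according to the amplitude.

Choose $\beta\in(2,1/\alpha)$ with $1-2/\beta>\theta$, and a small $\omega_0>0$. Constants may now depend on $n,c_0,\alpha,\beta,L,b$, but not on $\omega_0$ or on the stage $j$. Put

$$\omega_j=2^{-j}\omega_0,\qquad T_0=0,\qquad T_{j+1}=T_j+\lceil\omega_j^{-\beta}\rceil.$$

Then $T_{j+2}\le C\omega_j^{-\beta}$. Write $\omega(t)=\omega_j$ for $T_j\le t<T_{j+1}$.

**Step 1: the primal trajectory.** For $T_j\le t\le T_{j+2}$, define $s_t^j\in\mathbb C$ by $s^j_{T_j}=a_j$ and $s_{t+1}^j=\zeta s_t^j$, where

$$\zeta=\begin{cases}1+4\omega_j^2+\mathrm i\omega_j,&T_j\le t<T_{j+1},\\1+\mathrm i\omega_j,&T_{j+1}\le t<T_{j+2}.\end{cases}$$

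The initial amplitudes are $a_0=1$ and $a_{j+1}=\omega_j^2|s^j_{T_{j+1}}|$. Let $m_j=|s^j_{T_{j+2}}|$ be the final amplitude, and put $m_{-1}=m_{-2}=0$.

Between times $T_{j+1}$ and $T_{j+2}$, spiral $j+1$ grows by a factor of at least $1+\omega_j^2$ per step, while spiral $j$ grows by $(1+\omega_j^2)^{1/2}$. Since $\beta>2$, for small $\omega_0$ we have

$$\frac{a_{j+2}}{m_j}\ge\frac{\omega_j^4}4\exp\big(\omega_j^{2-\beta}/4\big)\ge\omega_j^{-\beta-1}\qquad(j\ge0). \tag{C.1}$$

Also $a_1\ge1$, so every $a_j\ge1$.

Define $\xi_t\in\mathbb C^2$, with blocks numbered $0$ and $1$, as follows. Block $j\bmod2$ equals $s_t^j$ for $T_j<t\le T_{j+2}$. Block $0$ starts at $1$, and block $1$ is zero for $t\le T_1$.

The modulus of each block is nondecreasing, and $|\xi_{t+1}|\le C|\xi_t|$. For $T_{j+1}\le t<T_{j+2}$,

$$|\xi_t|\ge|s^j_{T_{j+1}}|\ge\exp(\omega_j^{2-\beta})\ge\exp(ct^{1-2/\beta}). \tag{C.2}$$

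Consider the larger block of $\xi_t$ and another time $t'$. If this block follows the same spiral at both times, Lemma B.3 applies. Otherwise its two moduli differ by a factor of at least two, by (C.1). Therefore

$$|\xi_t-\xi_{t'}|\ge\omega(t)|\xi_t|/8\qquad(t'\ne t). \tag{C.3}$$

**Step 2: the regularizer.** On each block, let $B$ act by $\xi\mapsto(b\xi/2,0)\in\mathbb C^2$. On the corresponding dual block, $\frac34I\preceq D\preceq I$. Define unit vectors and planes by

$$\mathbf n_j=\Big(2\omega_j/b,\ \sqrt{1-4\omega_j^2/b^2}\Big),\qquad\mathcal P_j=\mathbb C\,\mathbf n_j.$$

Then $B^\top(u\mathbf n_j)=\omega_ju$. On dual block $k\in\{0,1\}$, take

$$H_k(v)=\sum_{j\equiv k\ (\mathrm{mod}\ 2)}2m_j\big(\operatorname{dist}(v,\mathcal P_j)-5m_{j-2}\big)_+. \tag{C.4}$$

The sum is locally finite, so $H_k$ is finite and convex, with $H_k\ge0=H_k(0)$.

Add one more real coordinate, on which $B$ is multiplication by $b$ and the regularizer is the absolute value. It ensures $\|B\|=b$. Its primal and dual iterates stay at zero, and we omit it from the notation. Let $h$ be the sum of this absolute value and the conjugates $H_0^*,H_1^*$. Finally add the coordinate $z$ and set $f=Lz^2/4$. The primal dimension is six.

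We check the stated properties of this problem.

- We have $\operatorname{dist}(v,\mathcal P_j)+\operatorname{dist}(v,\mathcal P_{j+2})\ge c\omega_j|v|$ and $m_j\omega_j\to\infty$. Thus $H_k$ grows superlinearly, and $h$ is finite-valued.
- The function $H_k$ vanishes on a neighborhood of $0$ in $\mathcal P_k$. Hence $H_k^*(B\xi)>0=H_k^*(0)$ for $\xi\ne0$. So $0$ is the unique solution, and $(0,0)$ is a saddle point.

**Step 3: the dual trajectory.** Start dual block $0$ at $-\mathrm i\mathbf n_0$ and dual block $1$ at zero. Define

$$v_{t+1}=(D+\partial H)^{-1}(Dv_t+B\xi_{t+1}),\qquad e_t=\xi_t-\xi_{t+1}-B^\top v_{t+1}. \tag{C.5}$$

Then $Dv_t+B(\xi_t-e_t)-v_{t+1}\in\partial H(v_{t+1})$, so $(\xi_t,v_t)$ satisfies (2.1) with $g_t=e_t$. By monotonicity of $\partial H$, the map $(D+\partial H)^{-1}$ is nonexpansive on each block from the norm $|\cdot|_{D^{-1}}$ to the norm $|\cdot|_D$.

Fix $j$, restrict to its block $k$ and to times $T_j\le t\le T_{j+2}$, and abbreviate $\omega=\omega_j$ and $s_t=s_t^j$. Define a reference sequence $\bar v_t=u_t\mathbf n_j$ by

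$$u_{t+1}=u_t+\frac{\omega}{1-\omega^2}s_{t+1},$$

starting from $u_0=-\mathrm i$ if $j=0$, and from $u_{T_j}=0$ otherwise.

The increment of $u_t+\mathrm is_t$ is $s_t$ times the coefficient $\omega\zeta/(1-\omega^2)+\mathrm i(\zeta-1)=O(\omega^2)$. This coefficient is constant on each of the two parts of the spiral. On each part, the sum of the $s_{t'}$ with $t'<t$ is geometric and has modulus at most $2|s_t|/\omega$. Hence

$$|u_t+\mathrm is_t|\le a_j\mathbb 1_{j\ge1}+C\omega|s_t|,\qquad|u_t|\le3m_j. \tag{C.6}$$

We claim that

$$|v_t-\bar v_t|\le C\omega^{-\beta}m_{j-2}\le a_j\mathbb 1_{j\ge1}. \tag{C.7}$$

The second inequality follows from (C.1). To prove the first, put

$$\nu=D(\bar v_t-\bar v_{t+1})+Bs_{t+1}.$$

The recursion for $u_t$ gives $\nu\perp\mathcal P_j$, and $|\nu|\le2m_j$. Let $\tilde v=\bar v_{t+1}+5m_{j-2}\nu/|\nu|$, with $\tilde v=\bar v_{t+1}$ if $\nu=0$. At the point $\tilde v$, the terms of (C.4) behave as follows.

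- Term $j$ has $\nu$ as a subgradient.
- All later terms vanish near $\tilde v$, because $|\tilde v|\le4m_j$.
- The sum of the earlier terms has a subgradient $\nu'$ with $|\nu'|\le4m_{j-2}$.

Thus $\tilde v=(D+\partial H_k)^{-1}(D\tilde v+\nu+\nu')$, and this argument differs from $D\bar v_t+Bs_{t+1}$ by at most $Cm_{j-2}$. Nonexpansiveness gives

$$|v_{t+1}-\bar v_{t+1}|_D\le|v_t-\bar v_t|_D+Cm_{j-2}.$$

At time $T_j$, the difference $v_t-\bar v_t$ is zero if $j\le1$. If $j\ge2$, its norm is at most $4m_{j-2}$, by (C.6) and (C.7) for spiral $j-2$. Summing over at most $C\omega^{-\beta}$ steps proves (C.7), by induction on $j$.

**Step 4: the required errors are small.** In the same block,

$$s_t-s_{t+1}-\omega u_{t+1}=(1-\zeta+\mathrm i\omega\zeta)s_t-\omega(u_{t+1}+\mathrm is_{t+1}),$$

and $1-\zeta+\mathrm i\omega\zeta=O(\omega^2)$. The block of $\xi_t$ equals $s_t$, except at $t=T_j$ with $j\ge1$, where they differ by at most $2a_j$. By (C.5)–(C.7), for $T_j\le t<T_{j+2}$ this block of $e_t$ has modulus at most

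$$C\omega_j^2|s_t^j|+Ca_j\mathbb 1_{j\ge1}.$$

For $j\ge1$, we have $a_j=4\omega_j^2|s^{j-1}_{T_j}|\le4\omega_j^2|\xi_t|$. Also $\omega_j\le2\omega(t)$ on this interval. Before time $T_1$, block $1$ of $e_t$ is zero. Therefore

$$|e_t|\le C\omega(t)^2|\xi_t|\qquad\text{for all }t. \tag{C.8}$$

Set $r_t=\omega(t)|\xi_t|/40$. Then replace $\xi_0$ by $\xi_0-e_0$ and $e_0$ by zero. This leaves the later trajectory unchanged and moves $\xi_0$ by $O(\omega_0^2)$. By (C.3), the balls of radii $r_t$ are disjoint.

By (C.8), condition (B.1) holds as soon as $C\omega(t)\le\min\{1,\varepsilon_t\}$. For $T_j\le t<T_{j+1}$,

$$\varepsilon_t\ge c_0T_{j+1}^{-\alpha}\ge c\,\omega_j^{\alpha\beta}.$$

Since $\alpha\beta<1$, the condition holds for all $t$ when $\omega_0$ is small enough. Lemma B.2, with $\mu=0$, $\mu'=L/2$ and $T=\infty$, provides local losses for which every node follows $\xi_t$. The bound (C.2) completes the proof. ∎
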